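# When Do Transport Maps to the Barycenter Need a Poincaré Inequality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates for estimating optimal transport maps to a barycenter within a class of candidates range from $n^{-1}$ under a Poincaré inequality to $n^{-1/2}$ without one. We ask which classes need the inequality.

For finite classes of semialgebraic or analytic maps, we prove a dichotomy that holds in every dimension and for every number of marginals. The best remainder in a distribution-free oracle inequality is either $O(n^{-1})$ or of order $n^{-1/2}$. It is slow exactly when two candidates align the same marginals of *infinite* mass at finite, nonzero distance from each other.

For two marginals and arbitrary classes, the rate $n^{-\beta}$ is attainable if and only if the difference-of-convex algorithm, run on any two candidate potentials, converges robustly at rate $k^{-(2\beta-1)}$ in $k$ steps. We also show that a third marginal can restore the fast rate, and that empirical potential minimization can be slow where the optimal estimator is fast.

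## 1 Introduction

The barycenter of probability measures $\nu_1,\dots,\nu_K$ on $\mathbb R^p$, with positive weights $\lambda_i$ of sum one, minimizes $\sum_i\lambda_iW_2^2(\nu_i,\cdot)$ (Agueh & Carlier, 2011). Applications such as fair regression use the optimal maps from the $\nu_i$ to the barycenter (Chzhen et al., 2020). These maps must be learned from unpaired samples.

Anonymous (2026) estimates them by minimizing an empirical potential over a class of congruent Lipschitz maps. If the class has entropy dimension $D$ and the marginals satisfy a Poincaré inequality of order $\alpha\in[0,1]$, the statistical error is $(D/n)^{1/(2-\alpha)}$ up to logarithms. The exponent depends only on the marginals, which the learner does not control. Data with separated clusters force $\alpha=0$, and the guarantee is then $n^{-1/2}$ for every class.

We fix the class, allow arbitrary densities on a ball, and ask for the best possible rate. The answer depends on the dynamical system obtained by composing one candidate with the inverse of another.

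**Our contributions**

- For finite tame classes, such as finitely many ReLU networks, we prove a fast/slow dichotomy with a necessary and sufficient criterion, for all $K$ and $p$ (Thm. 1).
- We make the criterion explicit in two cases (Cor. 1). For $K=2$, slowness means that an optimization algorithm has a nonconstant two-sided orbit in the domain. For analytic maps on the line, it requires $K-1$ diffeomorphisms to commute.
- For $K=2$, we characterize the attainable exponents of every class, without finiteness or tameness (Thm. 2).
- We show that each exponent $1/(2-\alpha)$ is the exact exponent of some class, and that empirical potential minimization can lose a factor $\sqrt n$ (Cor. 2).

## 2 Related Work

**Transport maps between two measures** Hütter & Rigollet (2021) obtained minimax rates for smooth maps. Vacher & Vialard (2022) selected among finitely many maps with remainder $n^{-1/2}$. Divol et al. (2025) improved this to $n^{-1}$, up to logarithms, under a Poincaré inequality, and Li et al. (2025) proved slow rates for general measures. Affine maps can also be estimated directly from moments (Flamary et al., 2019).

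Existing lower bounds concern particular models, such as semi-discrete maps (Pooladian et al., 2023) or smooth densities (Balakrishnan, 2026). Letrouit & Manole (2026) connect Poincaré inequalities to the stability of potentials for a fixed source. We know of no earlier characterization of the classes that admit a distribution-free fast rate, even for two measures.

**Transport maps to the barycenter** Our classes, loss and approximation error are those of Anonymous (2026), who extends the one-dimensional analysis of Fukuchi (2025). Li et al. (2026) estimate the barycenter itself under smoothness assumptions.

**Tools** The reduction of estimation to Hellinger tests follows Birgé (1983) and Donoho & Liu (1991). Our tests are those of Goldenshluger et al. (2015), combined in a tournament as in Devroye & Lugosi (2001). We also use the difference-of-convex algorithm (Pham Dinh & Le Thi, 1997), truncation by level sets (Maz'ya, 1985), and translation numbers of invariant measures (Plante, 1975). Our main work is to decide when the resulting Hellinger inequality holds.

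## 3 Problem Formulation and Preliminaries

**Notation** Fix $K\ge2$ and $R,L>1$, and let $B$ be the closed ball of radius $R$ about the origin. For $z\in B^K$, put $\bar z=\sum_i\lambda_iz_i$. The marginals of a measure $\gamma$ on $B^K$ are written $\gamma_i$. For finite measures, $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Constants in $\lesssim$ and $\asymp$ depend only on $R,L,\lambda$ and the constants in the hypotheses at hand.

**Classes of maps** A tuple $T=(T_1,\dots,T_K)$ is *admissible* if each $T_i$ is a bijective $L$-Lipschitz gradient of a convex function, $\|T_i^{-1}(0)\|\le R$, and $\sum_i\lambda_iT_i^{-1}=\mathrm{id}$. A *class* $\mathcal T$ is a set of admissible tuples.

Let $\nabla\phi_i=T_i^{-1}$ and $\phi_i(0)=0$. Then $\sum_i\lambda_i\phi_i=\|\cdot\|^2/2$, and $\phi_i$ is $1/L$-strongly convex and $1/\lambda_i$-smooth. The maps
$$G_i=T_i^{-1}\circ T_1$$
match the first marginal to the $i$th. They are uniformly bi-Lipschitz, and $\sum_i\lambda_iG_i=T_1$. Primes mark the objects attached to a second tuple $T'$.

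If $G=\nabla\psi$ is Lipschitz and $\psi$ is strongly convex, define $T[G]$ by
$$T_1=\lambda_1\mathrm{id}+(1-\lambda_1)G,\qquad T_i=T_1\circ G^{-1}\quad(i\ge2).$$
This tuple is congruent and has $G_2=\dots=G_K=G$. For $K=2$, every admissible tuple has this form, because $G_2=(T_1-\lambda_1\mathrm{id})/\lambda_2$ is a monotone bi-Lipschitz gradient.

**Problem formulation** Let $\mathcal Q$ be the set of absolutely continuous probability measures on $B$. For $\nu\in\mathcal Q^K$, we observe $n$ independent draws from each $\nu_i$, independently across $i$.

By Agueh & Carlier (2011, Section 4), the $\nu_i$ have a coupling $\gamma_\nu$ that maximizes $\int\|\bar z\|^2d\gamma$. Under it, $\bar z$ has the law of the barycenter, and the optimal maps satisfy $T_{\nu,i}(z_i)=\bar z$ almost surely. Write $\|T\|_\nu^2=\sum_i\lambda_i\int\|T_i\|^2d\nu_i$. The potential error and the approximation error are
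$$\ell(T)=\sum_i\lambda_i\int\phi_i^*\,d\nu_i-\frac12\int\|\bar z\|^2d\gamma_\nu,\qquad A(\nu;\mathcal T)=\inf_{T\in\mathcal T}\ell(T).$$
The best remainder in an oracle inequality with leading constant $C\geq1$ is
$$\mathcal R_n(\mathcal T,C)=\inf_{\hat T}\sup_{\nu\in\mathcal Q^K}\Big\{\mathbb E\|\hat T-T_\nu\|_\nu^2-C\,A(\nu;\mathcal T)\Big\}.$$
The infimum is over all estimators, which need not take values in $\mathcal T$.

**Definition 1.** A class $\mathcal T$ *has exponent* $\beta\in[1/2,1]$ if there is $C$ such that $\mathcal R_n(\mathcal F,C)\le C(\ln|\mathcal F|/n)^\beta$ for all $n$ and all finite $\mathcal F\subseteq\mathcal T$ with $|\mathcal F|\ge2$.

This notion determines the rate for the whole class, up to its entropy. On one hand, $\mathcal R_n(\mathcal F,C)\le\mathcal R_n(\mathcal T,C)$. Failure of exponent $\beta$ therefore gives $\limsup_n n^\beta\mathcal R_n(\mathcal T,C)=\infty$ for every $C$.

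On the other hand, an $n^{-1/2}$-net $\mathcal F$ in the uniform norm on $B$ has $A(\nu;\mathcal F)\lesssim A(\nu;\mathcal T)+1/n$, by Lem. 1 below. For the $(R,L,D)$-classes of Anonymous (2026), exponent $\beta$ thus gives the remainder $(D/n)^\beta$ up to logarithms. Every class has exponent $1/2$ (Lem. 3).

## 4 Main Results

We first introduce the obstruction to the fast rate and then state the two characterizations.

**Circulations** For a pair $T,T'$, set
$$F_i=(G_i')^{-1}\circ G_i,\qquad v(x)=\sum_i\|G_i(x)-G_i'(x)\|^2,\qquad \mathcal X=\{x:G_i(x),G_i'(x)\in B\text{ for all }i\}.$$
A *crossing point* is a point of $\mathcal X$ at which $v=0$.

**Definition 2.** A *circulation* of $(T,T')$ is a nonzero Borel measure $m$, concentrated on $\mathcal X\cap\{v>0\}$, that is invariant under every $F_i$ and satisfies $\int v\,dm<\infty$.

Invariance means $G_i\sharp m=G_i'\sharp m$, so $T$ and $T'$ align the same marginals. This cannot happen with finite mass, as Eq. (3) below shows.

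**Tameness** A class is *tame* if, for every pair and every $i$, the function $g=\phi_i'^*-\phi_i^*$ satisfies
$$|g-g(x^*)|\le C_{x^*}\|\nabla g\|$$
near each critical point $x^*\in B$. Every $C^1$ subanalytic function has this property, by the Łojasiewicz inequality (Bolte et al., 2007, Theorem 3.1). Thus classes with semialgebraic or real-analytic potentials are tame. This includes maps given by ReLU networks.

**Theorem 1 (Dichotomy).** *Let $K\ge2$ and $p\ge1$.*

*(a) If some pair in $\mathcal T$ has a circulation, then $\liminf_n\sqrt n\,\mathcal R_n(\mathcal T,C)>0$ for every $C$.*

*(b) If $\mathcal T$ is finite and tame and no pair has a circulation, then $\mathcal R_n(\mathcal T,C)\le C/n$ for some $C$ and all $n$.*

For the pair $T[\nabla\psi],T[\nabla\psi']$, iterating $F_2$ means solving
$$\nabla\psi'(x_{j+1})=\nabla\psi(x_j).\tag{1}$$
This is the difference-of-convex algorithm for minimizing $\psi'-\psi$.

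**Corollary 1.**

*(a) The pair $T[\nabla\psi],T[\nabla\psi']$ has a circulation if and only if Eq. (1) has a nonconstant solution $(x_j)_{j\in\mathbb Z}$ in $\mathcal X$. This covers all pairs when $K=2$.*

*(b) Let $p=1$, and let $T\ne T'$ be real-analytic. A circulation exists if and only if there are at least two crossing points and $F_2,\dots,F_K$ commute.*

Commutation is automatic for $K=2$ and restrictive for $K\ge3$. For example, take $R=2$, $G_i'=\mathrm{id}$ and
$$G_2(x)=x+\theta\sin\pi x,\qquad G_3(x)=x+\theta\sin2\pi x$$
with small $\theta>0$. The tuple is recovered from $T_1=\sum_i\lambda_iG_i$ and $T_i=T_1\circ G_i^{-1}$. The two maps do not commute, because $G_2$ does not preserve the fixed set of $G_3$. The three-marginal problem therefore has rate $O(n^{-1})$, whereas the two-marginal problem for either map alone has rate $n^{-1/2}$.

**Arbitrary classes with two marginals** An inexact run of Eq. (1) is any sequence of points $x_j,y_j\in B$. Its errors are
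$$\epsilon_j=\|y_j-\nabla\psi(x_j)\|^2+\|y_j-\nabla\psi'(x_{j+1})\|^2 .$$

**Theorem 2 (Statistical and algorithmic rates).** *Let $K=2$ and $\beta\in[1/2,1]$. A class has exponent $\beta$ if and only if there is $C$ such that, for every ordered pair in the class, every $k\ge1$ and every inexact run,*
$$\sum_{j=k+1}^{2k}\|x_{j+1}-x_j\|^2\le C\Big(k^{1-2\beta}+\sum_{j=1}^{3k}\epsilon_j\Big).\tag{2}$$

For an exact run, the left side is comparable to the decrease of $\psi'-\psi$ over the middle third (Appendix C). The statistical rate $1/n$ thus corresponds to the rate $1/k$ familiar from convex optimization. The exponent $1/(2-\alpha)$ corresponds to $k^{-\alpha/(2-\alpha)}$.

**Corollary 2.**

1. *For all $K,p$, every class of affine tuples has exponent $1$. So does every class of positively homogeneous tuples, such as ReLU networks without biases.*
2. *For all $K,p$, let $f_0$ have a Lipschitz gradient and not be a polynomial of degree at most two on $B$. There is a quadratic polynomial $q$ such that $T[\mathrm{id}+\theta\nabla(f_0+q)]$ and $T[\mathrm{id}]$ have a circulation for all small $\theta>0$. Thus adding any non-affine direction to the affine model makes it slow.*
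3. *Let $K=2$, $p=1$, $R=3$, $L=2$ and $\alpha\in(0,1)$. The class*
$$\big\{T[x\mapsto x+\theta(1-|x|)_++\theta^{1/\alpha}]:0\le\theta\le1/4\big\}$$
*has exponent $\beta$ if and only if $\beta\le1/(2-\alpha)$.*
4. *For $K=p=2$, there is a two-element class with exponent $1$ on which the empirical potential minimizer has worst-case risk at least $cn^{-1/2}$ for large $n$, even over marginals with $A(\nu;\mathcal T)=0$.*

**Remark 1.** The lower bounds hold for every leading constant. The upper bounds use a class-dependent leading constant, which may exceed the asymptotic value $2L$ of Anonymous (2026). In Thm. 1(b) it comes from a compactness argument and is not explicit.

## 5 Estimator and Analysis

**Overview of the analysis** We reduce the statistical problem to a deterministic inequality between couplings. For Thm. 1, a sequence of violations of this inequality converges to a circulation, and a truncated circulation produces violations. For Thm. 2, we lift two couplings to a random inexact run and apply a Hardy inequality along it.

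### 5.1 Stability

Define the *defect*
$$d_T(z)=\sum_i\lambda_i\phi_i^*(z_i)-\tfrac12\|\bar z\|^2 .$$
The next lemma is a pointwise, two-sided version of the stability bounds in Vacher & Vialard (2022) and Anonymous (2026).

**Lemma 1.** *For admissible $T$ and $z\in B^K$,*
$$d_T(z)\asymp\sum_i\lambda_i\|T_i(z_i)-\bar z\|^2\asymp\sum_i\|z_i-G_i(z_1)\|^2\lesssim1 .$$
*Moreover, $\ell(T)=\int d_T\,d\gamma_\nu\asymp\|T-T_\nu\|_\nu^2$, and $\ell(T)\le\int d_T\,d\gamma$ for every coupling $\gamma$ of $\nu$.*

For a pair $T,T'$ and finite measures $\gamma,\gamma'$ on $B^K$, put
$$\mathsf{Fit}=\int d_T\,d\gamma+\int d_{T'}d\gamma',\qquad \mathsf{Sep}=\int d_{T'}d\gamma+\int d_T\,d\gamma',\qquad h^2=\sum_iH^2(\gamma_i,\gamma_i').$$
With $g_i=\lambda_i(\phi_i'^*-\phi_i^*)$, we have $d_{T'}(z)-d_T(z)=\sum_ig_i(z_i)$. Hence
$$\mathsf{Sep}-\mathsf{Fit}=\sum_i\int g_i\,d(\gamma_i-\gamma_i').\tag{3}$$
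Lem. 1 and the triangle inequality give
$$\sum_i\|\nabla g_i(z_i)\|^2\lesssim d_T(z)+d_{T'}(z),\qquad d_{T'}(z)\lesssim d_T(z)+\sum_i\|\nabla g_i(z_i)\|^2 .\tag{4}$$
We also use the Cauchy–Schwarz bound
$$\Big|\int f\,d(\mu-\mu')\Big|\le H(\mu,\mu')\Big(2\int f^2d(\mu+\mu')\Big)^{1/2}.\tag{5}$$

### 5.2 Reduction to a Hellinger Inequality

**Theorem 3.** *A class has exponent $\beta$ if and only if there is $C\geq1$ such that*
$$\mathsf{Sep}\le C(\mathsf{Fit}+h^{2\beta})\tag{6}$$
*for all pairs in the class and all probability measures $\gamma,\gamma'$ on $B^K$.*

**Estimator** Assume Eq. (6), let $N=|\mathcal F|\ge2$, and set $\rho=C(\ln N/n)^\beta$ and $s=\rho n/\ln N$. Order each pair in $\mathcal F$ arbitrarily as $(T,T')$. For continuous functions $w_1,\dots,w_K$ on $B$, define
$$a=\max_{z\in B^K}\Big\{d_{T'}(z)-Cd_T(z)+s\sum_i(e^{-w_i(z_i)}-1)\Big\},$$
$$a'=\max_{z\in B^K}\Big\{d_T(z)-Cd_{T'}(z)+s\sum_i(e^{w_i(z_i)}-1)\Big\}.$$
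Choose $w$ with $a+a'\le2\rho$; Appendix A shows that this is possible. Write $X_{ij}$ for the $j$th draw from $\nu_i$. Declare that $T$ beats $T'$ if
$$W=\sum_{i,j}w_i(X_{ij})+\frac{n(a-a')}{2s}>0,$$
and that $T'$ beats $T$ otherwise. The estimator $\hat T$ is a candidate with the most wins.

The converse rests on a two-point bound.

**Lemma 2.** *There is $c_0=c_0(R,L,\lambda)>0$ such that, for $C\ge1$ and probability measures $\gamma,\gamma'$ with $nh^2\le1/4$,*
$$\mathcal R_n(\{T,T'\},C)\ge c_0\,\mathsf{Sep}-(C\,\mathsf{Fit}+h^2)/c_0 .$$

The exponents of Anonymous (2026) now follow from a condition on the class alone.

**Lemma 3.** *Let $\alpha\in[0,1]$. Suppose that for each pair there are constants $c_i$ with $|g_i-c_i|\le C\|\nabla g_i\|^\alpha$ on $B$, where $C$ does not depend on the pair. Then the class has exponent $1/(2-\alpha)$. The hypothesis always holds for $\alpha=0$.*

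The results of this section are proved in Appendix A, and those of Section 4 in Appendices B–E.

## 6 Conclusion

Whether a Poincaré inequality is needed can be read from the dynamics of the candidate maps. We characterized the distribution-free exponent for finite tame classes with any number of marginals, and for all classes with two marginals. The results assume bounded support, and we make no claim that the estimator is computationally efficient. For infinite classes with $K\ge3$, Thm. 3 gives an exact criterion, but a description by orbits like Thm. 2 remains open.

## A Proofs of the Statistical Reduction

*Proof of Lem. 1.* Congruency gives
$$d_T(z)=\sum_i\lambda_i\big[\phi_i^*(z_i)+\phi_i(\bar z)-\langle z_i,\bar z\rangle\big].$$
Each bracket is the Bregman divergence of $\phi_i$ between $\bar z$ and $T_i(z_i)$. This proves the first comparison.

The Lipschitz maps $z\mapsto T_i(z_i)-\bar z$ vanish at $(G_i(z_1))_i$. Conversely, $\|z_i-G_i(z_1)\|\lesssim\|T_i(z_i)-T_1(z_1)\|$. These facts prove the second comparison. Boundedness follows from $\|T_i\|\le2LR$ on $B$, and the remaining claims follow from the properties of $\gamma_\nu$. □

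*Proof of Lem. 2.* Replace $z$ by $(1-\delta)z+\delta U$, where $U$ is independent and uniform on $B^K$. This does not increase $h$, and $\mathsf{Fit}$ and $\mathsf{Sep}$ converge as $\delta\to0$. We may therefore assume that the marginals $\nu,\nu'$ of $\gamma,\gamma'$ lie in $\mathcal Q^K$.

The two laws of the data are within total variation distance $\sqrt n\,h\le1/2$. Put $\mu_i=\nu_i\wedge\nu_i'$. Since $\|\hat T-T\|_\mu^2+\|\hat T-T'\|_\mu^2\ge\frac12\|T-T'\|_\mu^2$, every estimator satisfies
$$\mathbb E_\nu\|\hat T-T\|_\nu^2+\mathbb E_{\nu'}\|\hat T-T'\|_{\nu'}^2\ge\tfrac14\|T-T'\|_\mu^2 .$$
Eq. (4) and the inequality $x\vee y\le2(x\wedge y)+2(\sqrt x-\sqrt y)^2$ give
$$\mathsf{Sep}\lesssim\mathsf{Fit}+\|T-T'\|_\mu^2+h^2.$$
By Lem. 1, $\|T-T_\nu\|_\nu^2+\|T'-T_{\nu'}\|_{\nu'}^2\lesssim\mathsf{Fit}$, and the two approximation errors sum to at most $\mathsf{Fit}$. Averaging the remainder over $\nu$ and $\nu'$ proves the claim. □

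*Proof of Thm. 3.* Suppose the class has exponent $\beta$. If $h^2>1/4$, Eq. (6) follows from boundedness. Otherwise apply Lem. 2 with $n=\lfloor1/(4h^2)\rfloor$, or let $n\to\infty$ if $h=0$.

Conversely, Eq. (6) implies $\mathsf{Sep}-C\,\mathsf{Fit}-sh^2\le\rho$. Pointwise minimization, truncation and approximation by continuous functions give
$$\inf_{w\in C(B)}\Big\{\int(e^{-w}-1)\,d\mu+\int(e^{w}-1)\,d\mu'\Big\}=-H^2(\mu,\mu').$$
Integrate the expressions defining $a$ and $a'$ against $\gamma$ and $\gamma'$, respectively, and add them. The result is convex and continuous in $w$, and its infimum over $w$ is at most $\rho$. It is affine and weakly continuous in $(\gamma,\gamma')$, which ranges over a compact convex set. Sion's minimax theorem gives $\inf_w(a+a')\le\rho$, so the estimator is well defined.

Integrating the expression defining $a$ against $\gamma_\nu$ gives
$$\ln\mathbb Ee^{-W}\le n\sum_i\int(e^{-w_i}-1)\,d\nu_i-\frac{n(a-a')}{2s}\le-\frac ns\big(\ell(T')-C\ell(T)-\rho\big).$$
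The symmetric bound holds for $\mathbb Ee^W$. Let $\xi$ be the largest value of $(\ell(T')-C\ell(T)-\rho)_+$ over ordered pairs in which $T'$ beats $T$. Then $\mathbb P(\xi>t)\le N^2e^{-nt/s}$, so
$$\mathbb E\xi\le s(2\ln N+1)/n\le4\rho.$$

Let $T^*$ minimize $\ell$ on $\mathcal F$. Either $\hat T=T^*$, or $\hat T$ beats $T^*$, or $\hat T$ beats a candidate that beats $T^*$. Otherwise $T^*$ would have more wins. Thus $\ell(\hat T)\le C^2\ell(T^*)+(C+1)(\rho+\xi)$, and Lem. 1 finishes the proof. □

*Proof of Lem. 3.* Put $E=\mathsf{Sep}+\mathsf{Fit}$. For probability measures, we may replace $g_i$ by $g_i-c_i$ in Eq. (3). Eqs. (4) and (5) and Jensen's inequality give $E\le2\,\mathsf{Fit}+C'hE^{\alpha/2}$. Hence $E\lesssim\mathsf{Fit}+h^{2/(2-\alpha)}$, and Thm. 3 applies. □

## B Proof of the Dichotomy

Fix a pair. Write $z(x)=(G_i(x))_i$ and $z'(x)=(G_i'(x))_i$, and let
$$Z=\{z\in B^K:d_T(z)=d_{T'}(z)=0\}.$$
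By Lem. 1, $Z$ is the image of the crossing points under $x\mapsto z(x)$. A point with $d_T=0$ is determined by any one of its coordinates. In particular, $Z$ projects homeomorphically onto each coordinate image $Z_i$. Also $d_{T'}(z(x))\asymp v(x)$ on $\mathcal X$.

### B.1 A Circulation Forces the Slow Rate

Let $m$ be a circulation. If $m$ were finite, then $z\sharp m$ and $z'\sharp m$ would have equal marginals, $\mathsf{Fit}=0$ and $\mathsf{Sep}>0$, contradicting Eq. (3). So $m$ is infinite. Since $\int v\,dm<\infty$ and $\mathcal X$ is compact, $Z\ne\emptyset$.

**Step 1: truncation.** For $r>0$, the set $E=\mathcal X\cap\{v>r\}$ has finite measure. Put
$$E_i^N=\bigcup_{|j|\le N}F_i^j(E),\qquad U=\bigcup_iE_i^N .$$
Let $\tilde z_i=G_i'$ on $E_i^N$ and $\tilde z_i=G_i$ elsewhere. Define the finite measures $\sigma=z\sharp(m|_U)$ and $\sigma'=\tilde z\sharp(m|_U)$. We have $\tilde z=z'$ on $E$, and $d_{T'}(\tilde z(x))\lesssim v(x)$ on $\mathcal X$. Therefore the pair $(\sigma,\sigma')$ satisfies
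$$\mathsf{Fit}\lesssim\int_{v\le r}v\,dm,\qquad\mathsf{Sep}\gtrsim\int_{v>r}v\,dm .$$
Invariance of $m$ gives
$$\sigma_i-\sigma_i'=G_i'\sharp(m|_{P_i^N})-G_i'\sharp(m|_{M_i^N}),$$
where $P_i^N=F_i(E_i^N)\setminus E_i^N$ and $M_i^N=E_i^N\setminus F_i(E_i^N)$. Both sets are empty for $i=1$.

**Step 2: moving the discrepancy to $Z$.** We have $P_i^N\subseteq F_i^{N+1}(E)$ and $M_i^N\subseteq F_i^{-N}(E)$, so each set has mass at most $m(E)$. Also,
$$P_i^N\subseteq E_i^{N+1}\setminus E_i^N,\qquad M_i^N\subseteq F_i(E_i^{N+1}\setminus E_i^N).$$
Thus each family is disjoint as $N$ varies, and $\int_{P_i^N\cup M_i^N}v\,dm\to0$.

Let $\pi(x)$ be a Borel choice of a nearest crossing point. For each $\delta>0$, compactness gives $\|x-\pi(x)\|^2\le\delta+C_\delta v(x)$ on $\mathcal X$. Consequently,
$$\int_{P_i^N\cup M_i^N}\|x-\pi(x)\|^2dm\to0\qquad(N\to\infty).$$

For $i\ge2$, let $z^{[i]}(x)$ be the point $z(\pi(x))$ with its $i$th coordinate replaced by $G_i'(x)$. Both defects at this point are $\lesssim\|x-\pi(x)\|^2$. Add $z^{[i]}\sharp(m|_{M_i^N})$ to $\sigma$ and $z^{[i]}\sharp(m|_{P_i^N})$ to $\sigma'$. This cancels the $i$th discrepancy from Step 1, and it changes the $l$th marginals, for $l\ne i$, only on $Z_l$.

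After these additions, $\sigma_i=\sigma_i'$ off $Z_i$ for every $i$. By taking $r$ small and then $N$ large, we make $\mathsf{Fit}$ arbitrarily small while $\mathsf{Sep}\gtrsim\int v\,dm$. Given $C$, fix $r$ and $N$ so that
$$\kappa=c_0\,\mathsf{Sep}-C\,\mathsf{Fit}/c_0>0 .$$

**Step 3: hiding the discrepancy.** Lift the measures $|\sigma_i-\sigma_i'|$ to $Z$, add them and one point mass on $Z$, and normalize. Call the result $\zeta$. Add a multiple of $\zeta$ to $\sigma$ or $\sigma'$ so that both have the same mass $M$. For some $b\in(0,\infty)$, we then have $|\sigma_i-\sigma_i'|\le b\zeta_i$ for every $i$.

For $tM\le1/2$, put
$$\gamma=t\sigma+(1-tM)\zeta,\qquad\gamma'=t\sigma'+(1-tM)\zeta .$$
Both defects vanish on $Z$, so $\mathsf{Fit}$ and $\mathsf{Sep}$ are multiplied by $t$. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ gives $h^2\le2Kb^2t^2$. For large $n$, take $t=1/(b\sqrt{8Kn})$. Lem. 2 yields
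$$\mathcal R_n(\mathcal T,C)\ge\frac{\kappa}{b\sqrt{8Kn}}-\frac1{4c_0n},$$
which proves Thm. 1(a). □

### B.2 Without Circulations the Rate Is Fast

The class is finite, so by Thm. 3 it suffices to prove Eq. (6) with $\beta=1$ for each pair. Suppose this fails for some pair. All three terms are homogeneous in the measures. We can therefore find finite measures $\gamma^k,\gamma'^k$ with
$$\mathsf{Sep}=1,\qquad\mathsf{Fit}\to0,\qquad h\to0 .$$

**Step 1: the mass away from $Z$ vanishes.** The function $\Delta=d_T+d_{T'}$ is continuous and positive on $B^K\setminus Z$, and its integrals against $\gamma^k+\gamma'^k$ are bounded. Along a subsequence, the measures converge vaguely on $B^K\setminus Z$ to limits $\gamma,\gamma'$. These satisfy
$$\int d_T\,d\gamma=\int d_{T'}d\gamma'=0,\qquad\int\Delta\,d\gamma<\infty .$$

Applying Eq. (5) to $f\in C_c(B\setminus Z_i)$ shows that $\gamma_i=\gamma_i'$ off $Z_i$. Neither marginal charges $Z_i$, because a point of zero defect whose $i$th coordinate lies in $Z_i$ belongs to $Z$. Thus $\gamma_i=\gamma_i'$ for all $i$.

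With $m=\gamma_1$, we have $\gamma=z\sharp m$ and $\gamma'=z'\sharp m$. Hence $m$ is a circulation unless it is zero. By hypothesis it is zero, so
$$(\gamma^k+\gamma'^k)(B^K\setminus V)\to0\quad\text{for every open }V\supseteq Z.\tag{7}$$
If $Z=\emptyset$, this already contradicts $\mathsf{Sep}=1$.

**Step 2: the contribution near $Z$ vanishes.** Every point of $Z_i$ is critical for $g_i$, by Eq. (4). By tameness, $g_i$ is locally constant on the compact set $Z_i$, so $g_i(Z_i)$ is finite. Let $f_i(x)$ be $g_i(x)$ minus a nearest element of $g_i(Z_i)$. This is a bounded Borel function on $B$.

Near any $z^*\in Z$, we have $f_i(z_i)=g_i(z_i)-g_i(z_i^*)$, and $\sum_ig_i(z_i^*)=0$. Compactness, tameness and Eq. (4) give a neighborhood $V$ of $Z$ on which
$$\sum_if_i(z_i)=d_{T'}(z)-d_T(z),\qquad f_i(z_i)^2\le C\Delta(z).$$
The second bound extends to $B^K$, since $\Delta$ is bounded below off $V$. Eqs. (7) and (5) now give
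$$1-o(1)=\mathsf{Sep}-\mathsf{Fit}=\sum_i\int f_i\,d(\gamma_i^k-\gamma_i'^k)+o(1)\le C'h+o(1),$$
a contradiction. This proves Thm. 1(b). □

## C Proof of Corollary 1

*Part (a).* If $m$ is a circulation, then for $m$-almost every point the whole $F_2$-orbit lies in $\mathcal X\cap\{v>0\}$. Such an orbit is nonconstant.

Conversely, put $f=\psi'-\psi$, and write $D_\psi$ for the Bregman divergence. Along Eq. (1),
$$f(x_j)-f(x_{j+1})=D_{\psi'}(x_j,x_{j+1})+D_\psi(x_{j+1},x_j)\asymp\|x_{j+1}-x_j\|^2\asymp v(x_j).$$
Since $f$ is bounded on $B$, the counting measure of a nonconstant two-sided orbit in $\mathcal X$ is a circulation.

*Part (b).* The $F_i$ are increasing analytic diffeomorphisms, not all the identity, and $\mathcal X$ is a compact interval or empty.

Suppose $m$ is a circulation. Choose a component $J$ of $\{v>0\}$ with $m(J)>0$. The infimum and supremum of the support of $m|_J$ lie in $\mathcal X$ and are fixed by every $F_i$. They are therefore the endpoints of $J$, and they are two crossing points.

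For $F$ in the group generated by the $F_i$, the signed mass $\tau(F)=m([x,F(x)))$ does not depend on $x\in J$. It is additive under composition, so $\tau(F)=0$ for every commutator $F$. If a commutator $F$ is not the identity, it has finitely many fixed points in $\bar J$. The rest of $J$ is a countable union of half-open intervals with endpoints $x,F(x)$, all of which are null. Then $m|_J$ has finite support in $J$, although its support accumulates at the endpoints. Hence the $F_i$ commute.

Conversely, suppose they commute, and let $a<b$ be consecutive crossing points. Choose $F=F_i\ne\mathrm{id}$. Every $F_l$ permutes the finitely many fixed points of $F$ in $[a,b]$ in increasing order, so it fixes each of them. Thus $F$ has no fixed point in $(a,b)$, and $(a,b)/F$ is a circle.

The $F_l$ induce commuting homeomorphisms of this circle. By the Markov–Kakutani theorem, they preserve a probability measure. Its lift $m$ is invariant and gives mass one to each fundamental interval $I_j=F^j(I_0)$. By commutation, there is $s$ with $F_l(I_j)\subseteq\bigcup_{|t|\le s}I_{j+t}$ for all $l,j$. Hence
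$$\int|F_l(x)-x|\,dm\le(2s+1)(b-a),$$
and $\int v\,dm<\infty$. □

## D Proof of Theorem 2

By Thm. 3, it suffices to show that Eqs. (2) and (6) are equivalent. Write $v_j=\|x_{j+1}-x_j\|^2$. Lem. 1 gives
$$\epsilon_j\asymp d_T(x_j,y_j)+d_{T'}(x_{j+1},y_j),\qquad v_j+\epsilon_j\asymp d_{T'}(x_j,y_j)+\epsilon_j .\tag{8}$$

### D.1 Necessity

Given a run, put $u_j=\min(j,k,3k+1-j)$ for $0\le j\le3k+1$, and let $U=\sum_ju_j^2\in[k^3,3k^3]$. Define
$$\gamma=\frac1U\sum_{j=1}^{3k}u_j^2\,\delta_{(x_j,y_j)},\qquad\gamma'=\frac1U\sum_{j=1}^{3k}u_j^2\,\delta_{(x_{j+1},y_j)} .$$
The second marginals agree, and
$$h^2\le U^{-1}\sum_j(u_j-u_{j-1})^2\le2/k^2.$$
Eqs. (6) and (8) give $k^{-1}\sum_{j=k+1}^{2k}v_j\lesssim k^{-1}\sum_{j=1}^{3k}\epsilon_j+k^{-2\beta}$. This is Eq. (2). □

### D.2 A Hardy Inequality with Errors

For $J\subset\mathbb Z$, write $v(J)=\sum_{j\in J}v_j$, and likewise $\epsilon(J)$. If $J$ is an interval, $3J$ is the concentric interval of three times its length.

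**Lemma 4.** *Let $a\in[0,1]$, $0\le v_j\le C$ and $\epsilon_j\ge0$. Suppose that $v(J)\le C(|J|^{-a}+\epsilon(3J))$ for every finite interval $J$. Then, for every finitely supported $u\ge0$ and every integer $M\ge1$,*
$$\sum_jv_ju_j^2\lesssim\sum_j\epsilon_ju_j^2+M^{1-a}\sum_j\Big((u_{j+1}-u_j)^2+\frac{u_j^2}{M^2}\Big).$$

*Proof.* Let $I$ be a finite interval and put $\delta(j)=\operatorname{dist}(j,\mathbb Z\setminus I)$. We first claim that, for $k\geq 1$,
$$v(\{\delta\ge k\})\lesssim\epsilon(I)+M^{1-a}\big(1/k+|I|/M^2\big).\tag{9}$$

For $l\ge2$, cover the shell $\{2^l\le\delta<2^{l+1}\}$ by $O(2^l/b)$ disjoint intervals of length $b=2^{l-2}\wedge M$, each meeting the shell. Their triples lie in $\{2^{l-1}<\delta<2^{l+2}\}$. Thus all the triples, over all $l$, lie in $I$ and have bounded overlap.

Apart from the error terms, the shell contributes
$$O(2^lb^{-1-a})\lesssim M^{1-a}(2^{-l}+2^l/M^2).$$
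Sum this over $k/2<2^l\le|I|$. At most six points of $I$ have $\delta<4$, and they matter only when $k\le3$. This proves Eq. (9).

For $t\in2^{\mathbb Z}$, put $u^t=(u-t)_+\wedge t$. Consider a component $I$ of $\{u>t\}$ that meets $\{u>2t\}$, and let $k$ be the least value of $\delta$ on the intersection. The function $u^t$ rises from $0$ to $t$ in $k$ steps. Its squared increments on the edges meeting $I$ therefore sum to at least $t^2/k$. Summing Eq. (9) over the components gives
$$t^2v(\{u>2t\})\lesssim t^2\epsilon(\{u>t\})+M^{1-a}\Big(\sum_j(u^t_{j+1}-u^t_j)^2+\frac{t^2|\{u>t\}|}{M^2}\Big).$$
Finally, sum over $t$ and use $\sum_t(u^t_{j+1}-u^t_j)^2\le(u_{j+1}-u_j)^2$. □

### D.3 Sufficiency

Assume Eq. (2), and let $\gamma,\gamma'$ be probability measures on $B^2$. Choose Markov kernels, defined on all of $B$, such that
$$\gamma=\gamma_1(dx)P(x,dy)=\gamma_2(dy)\check P(y,dx),\qquad\gamma'=\gamma_2'(dy)Q(y,dx)=\gamma_1'(dx)\check Q(x,dy).$$
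Given one entry of a two-sided sequence $\dots,x_j,y_j,x_{j+1},\dots$, generate the later entries with $P$ and $Q$. Independently, generate the earlier entries with $\check P$ and $\check Q$. This defines two families of laws:

- $\mathbb P_j$ starts from $x_j\sim\gamma_1$, or equivalently from $y_j\sim\gamma_2$. Under it, $(x_j,y_j)\sim\gamma$.
- $\mathbb P_j'$ starts from $y_j\sim\gamma_2'$, or equivalently from $x_{j+1}\sim\gamma_1'$. Under it, $(x_{j+1},y_j)\sim\gamma'$.

Markov kernels contract the Hellinger distance. Hence $H(\mathbb P_j,\mathbb P_j')\le h$ and $H(\mathbb P_j',\mathbb P_{j+1})\le h$.

Fix $N$ and a measure $\Lambda$ dominating these laws for $1\le j\le N$. Let $p_j,p_j'$ be the square roots of their densities. Set $u_j=p_j\wedge p_j'$ for $1\le j\le N$, and $u_j=0$ otherwise. With norms in $L^2(\Lambda)$,
$$\|u_j\|\le1,\qquad\|u_{j+1}-u_j\|\le3h\ \ (1\le j<N),\qquad\int\epsilon_ju_j^2\,d\Lambda\lesssim\mathsf{Fit}.$$
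Since $p_j^2\le2u_j^2+2(p_j-p_j')^2$, Eq. (8) also gives, for $1\le j\le N$,
$$\int d_{T'}d\gamma\lesssim\int(v_j+\epsilon_j)u_j^2\,d\Lambda+h^2 .$$

By Eq. (2), Lem. 4 applies to every sequence, with $a=2\beta-1$. Sum the last display over $j$, apply the lemma, and divide by $N$. The two boundary increments contribute $O(M^{1-a}/N)$. Letting $N\to\infty$ gives
$$\int d_{T'}d\gamma\lesssim\mathsf{Fit}+M^{2-2\beta}(h^2+M^{-2}).$$
Take $M=\lceil1/h\rceil$, or let $M\to\infty$ if $h=0$. The right side becomes $O(\mathsf{Fit}+h^{2\beta})$. Exchanging the roles of the two tuples bounds $\int d_T\,d\gamma'$ in the same way, and Eq. (6) follows. □

## E Proof of Corollary 2

*Part 1.* We apply Lem. 3 with $\alpha=1$. If $g_i$ is quadratic, let $x_0$ minimize $\|\nabla g_i\|$ on $B$. For $x\in B$,
$$|g_i(x)-g_i(x_0)|=\tfrac12|\langle\nabla g_i(x)+\nabla g_i(x_0),x-x_0\rangle|\le2R\|\nabla g_i(x)\| .$$
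In the homogeneous case, use $g_i(x)-g_i(0)=\frac12\langle\nabla g_i(x),x\rangle$.

*Part 2.* There is a segment in the interior of $B$ on which $f_0$ is not quadratic. Otherwise all third directional derivatives of its mollifications would vanish there, and $f_0$ would be quadratic on $B$. Choose orthonormal affine coordinates $(s,w)\in\mathbb R\times\mathbb R^{p-1}$ with the segment in $\{w=0\}$.

The function $\partial_sf_0(s,0)$ is not affine. After adding a quadratic in $s$, and reversing $s$ if necessary, we obtain $f_1$ for which $\partial_sf_1(s,0)$ has signs $-,+,-$ at some $s_1<s_2<s_3$. Choose $r$ smaller than a third of both gaps, so that these signs persist when $|s-s_l|\le r$ and $\|w\|\le r$. We may also require that the cylinder $[s_1-r,s_3+r]\times\{\|w\|\le r\}$ lie in $B$.

Put $f=f_1-M\|w\|^2/2$, where $Mr$ bounds $\|\nabla_wf_1\|$ on the cylinder. For small $\theta$, the map $G=\mathrm{id}+\theta\nabla f$ preserves the condition $\|w\|\le r$ there and changes $s$ by less than $r$. The part of the cylinder with $s_2<s\le s_3$ is then forward invariant.

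Consider orbits starting from $(s,0)$ with $s\in[s_1,s_2]$. Let $U_+$ and $U_-$ be the sets of starting points whose orbits first leave $[s_1,s_2]$ on the right and on the left, respectively. An orbit that hits an endpoint leaves through it at the next step. It follows that $U_\pm$ are relatively open and disjoint, with $s_2\in U_+$ and $s_1\in U_-$.

A boundary point of $U_+$ lies in neither set, so its orbit stays in $(s_1,s_2)$ forever. Nearby points of $U_+$ thus have arbitrarily long exit times. Reindex their orbits so that time $0$ is the last time before exit, and pass to a subsequential limit. The result is a two-sided orbit in the cylinder whose point at time $0$ has $|s-s_2|\le r$. That point is not fixed, so Cor. 1(a) applies.

*Part 3.* For two parameters at distance $\delta$, the corresponding maps differ everywhere by at least $\delta^{1/\alpha}$ and at most $C\delta$. The same holds for their inverses, up to constants. The oscillation of $g_i$ on $B$ is therefore $\lesssim\delta\lesssim\|\nabla g_i\|^\alpha$, and Lem. 3 gives exponent $1/(2-\alpha)$.

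For the converse, compare parameter $\theta$ with parameter $0$. The exact iteration moves from $-1$ to a point of $[1,2]$ in $O(\theta^{-1}\ln(1/\theta))$ steps. Its squared steps sum to at least $c\theta$, since it crosses $[-1/2,1/2]$ in steps of order $\theta$.

Fix $1<\kappa<2/\alpha-1$ and let $k=\lceil\theta^{-\kappa}\rceil$. Place this passage in the middle third of a run, remain stationary before and after it, and take $y_j=x_{j+1}$. The total error is at most $3k\theta^{2/\alpha}=o(\theta)$. As $\theta\to0$, Eq. (2) forces $\kappa(2\beta-1)\le1$. Letting $\kappa\uparrow2/\alpha-1$ gives $\beta\le1/(2-\alpha)$.

*Part 4.* Take $R=2$ and
$$f(s,w)=(s^2-1)w+\theta s/8$$
near $B$, extended by a compactly supported semialgebraic $C^2$ cutoff. Fix a small $\theta>0$, and let the class consist of $T=T[\mathrm{id}+\theta\nabla f]$ and $T'=T[\mathrm{id}]$. The critical points of $f$ in $B$ are $(\pm1,\mp\theta/16)$, with values $\pm\theta/8$.

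Each step of $\mathrm{id}+\theta\nabla f$ has length less than one and increases $f$ by at least $\theta\|\nabla f\|^2/2$. A nonconstant two-sided orbit in $B$ would thus join the two critical points, with total increase $\theta/4$. It would visit $\{|s|\le1/2\}$, where $\|\nabla f\|\ge3/4$. The next step alone would increase $f$ by at least $9\theta/32>\theta/4$. Hence there is no circulation, and the class has exponent $1$ by Thm. 1(b).

Now let $t=n^{-1/2}$. Let $\nu_1=\nu_2$ place mass $t$ uniformly on $B$, and mass $(1-t)/2$ uniformly on the ball of radius $t$ about each critical point. The true tuple is $T'$, so $A(\nu;\mathcal T)=0$. With constants depending on the fixed $\theta$, we have $\ell(T)\asymp\|T-T'\|_\nu^2\asymp n^{-1/2}$.

The estimator of Anonymous (2026) minimizes $\Phi_n(T)=n^{-1}\sum_{i,j}\lambda_i\phi_i^*(X_{ij})$. The difference $\Phi_n(T)-\Phi_n(T')$ is an average of $n$ independent, identically distributed, uniformly bounded variables with mean $\ell(T)=O(n^{-1/2})$. Their variance is bounded below, because $\phi_1^*-\phi_1'^*=\lambda_2\theta f+\text{const}$ takes different values at the two critical points.

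By the Berry–Esseen theorem, the difference is negative with probability bounded away from zero for large $n$. On this event the estimator selects $T$, so its risk is at least $cn^{-1/2}$. □
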